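\documentclass[10pt,journal,final]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\zz}{^{\top}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{An elementary proof of quadratic convergence for Gauss-Newton phaseless recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Gao and Xu that a Gauss-Newton step with fresh complex Gaussian measurements reduces the error of phaseless recovery quadratically. The main task is to bound the Jacobian from below. We use the fact that its $\ell_1$ minimum on the unit sphere is attained at a vector orthogonal to $n-1$ of its rows. The normal vector to a given set of $n-1$ rows is independent of the other rows, so Markov's inequality and a union bound suffice. The proof is self-contained and uses no matrix concentration inequality, covering argument or Lipschitz estimate. It needs $20n$ measurements per step in place of $Cn\log n$, and it also applies to complex-valued signals.
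\end{abstract}
\begin{IEEEkeywords}
phase retrieval, Gauss-Newton method, quadratic convergence, smallest singular value.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Phaseless Recovery Problem}
\IEEEPARstart{T}{he} \emph{phaseless recovery problem} asks for a signal $z$ in $\R^n$ or $\C^n$, given sensing vectors $a_1,\ldots,a_m\in\C^n$ and the intensities
\begin{equation}\label{eq:data}
y_j=|a_j^*z|^2,\qquad j=1,\ldots,m.
\end{equation}
These data can determine $z$ only up to a factor of modulus one.

For Gaussian sensing vectors, the problem can be solved by the semidefinite program PhaseLift \cite{CSV}, or at a linear rate by alternating minimization \cite{NJS} and Wirtinger flow \cite{WF}. In \cite{GX}, Gao and Xu obtained a quadratic rate with a re-sampled Gauss-Newton method. Their main theorem \cite[Theorem III.1]{GX} concerns a real unit signal $z$ and an iterate $x_k$ with $\dist(x_k,z)\le 1/\sqrt{93}$. It says that one step with $m\ge Cn\log n$ fresh measurements gives
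\[
\dist(x_{k+1},z)\le\beta\cdot\dist^2(x_k,z)
\]
with probability at least $1-c/n^2$, for an explicit $\beta>7$. The proof integrates the Hessian of the loss along the segment from $x_k$ to $z$. It requires two Lipschitz estimates for random matrix functions on this segment and a bound for an inverse matrix. All three rest on a spectral norm concentration inequality for matrices of degree four in the $a_j$ \cite[Lemma 7.4]{WF}.

Later work treats other settings. In \cite{Huang}, Huang handles complex signals without re-sampling by a leave-one-out analysis. This uses $O(n\log^3n)$ measurements, and the error recursion has an additional small linear term. In \cite{HW}, Huang and Wang prove quadratic error recursions for coded diffraction patterns, with and without re-sampling. Gauss-Newton methods for low-rank matrix recovery are analyzed in \cite{LHLZ,ZN}.

\subsection{Our contribution}
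We give an elementary proof of a stronger form of the theorem of Gao and Xu. Since the equations (\ref{eq:data}) are quadratic, the new error solves a linear least squares problem whose matrix is the Jacobian and whose right-hand side is quadratic in the old error. Identities of this kind are familiar for Gauss-Newton methods; see, e.g., \cite[Lemma 1]{LHLZ}. The squared norm of the right-hand side is a sum of independent scalars, so the only real task is a lower bound for the Jacobian.

Bounds of this type with $O(n)$ rows are known. They have been proved by concentration and covering \cite{CSV}, by empirical process theory \cite{KM}, and by a PAC-Bayesian argument \cite{Oliveira}. We replace these tools with two observations.
\begin{enumerate}
\item After normalization, the inner product of a row of the Jacobian with any unit vector has a density bounded by $1/2$ (Lemma \ref{le:density}).
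\item To bound a matrix with $n$ columns from below in the $\ell_1$ norm, it is enough to test the normal vectors to $n-1$ of its rows. Each of these vectors is independent of the remaining rows (Lemma \ref{le:lower}).
\end{enumerate}
This finite test set contains an exact minimizer. Hence there is no approximation error to control, and no upper bound on the norm of a random matrix is ever needed.

Both observations build on earlier ideas. Diagonalizing a rank-two form and working in the $\ell_1$ norm follows Cand\`es, Strohmer and Voroninski \cite[Section 5]{CSV}. The description of $\ell_1$ minimizers on the sphere goes back to Sp\"ath and Watson \cite{SW} (see also \cite{TV}). A union bound over the small subsamples that can determine a solution is the sample compression argument of Littlestone and Warmuth \cite{LW}. Our contribution is to combine these ideas into a short proof. No result from the cited papers is assumed.

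\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $C,c$ for positive absolute constants. We set $\dist(x,z)=\min_{\omega}\|x-\omega z\|$, where $\omega=\pm1$ for real signals and $\omega$ ranges over the unit circle for complex signals.

By \emph{Gaussian random measurements} we mean independent vectors with law $\mathcal N(0,I/2)+i\mathcal N(0,I/2)$. The symbols $E_1,E_2,\ldots$ denote independent exponential variables of mean $1$, so that $\E(E_j^r)=r!$. We use two basic properties of a Gaussian random measurement $a$. For fixed $u\in\C^n$, the variable $|a^*u|^2$ has the law of $\|u\|^2E_1$. For fixed $u,v$ with $u^*v=0$, the variables $a^*u$ and $a^*v$ are independent.

\subsection{Organization}
Section \ref{sec:gn} recalls the iteration, states the convergence theorem, deduces the theorem of Gao and Xu, and treats complex signals. The convergence theorem is proved in the Appendix.

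\section{Gauss-Newton Method}\label{sec:gn}

\subsection{Real-valued signals}

\subsubsection{Gauss-Newton iteration}
Let $z\in\R^n$. The residual $F(x)\in\R^m$ and its Jacobian $J(x)\in\R^{m\times n}$ are given by
\begin{equation}\label{eq:FJ}
\begin{aligned}
F_j(x)&=\frac{1}{\sqrt m}\big(|a_j^*x|^2-y_j\big),\\
\big(J(x)v\big)_j&=\frac{2}{\sqrt m}\re\big(\overline{a_j^*x}\;a_j^*v\big).
\end{aligned}
\end{equation}
The Gauss-Newton step $w=x_{k+1}-x_k$ minimizes $\|J(x_k)w+F(x_k)\|$. When $J(x_k)$ is injective, this gives the update rule of \cite{GX}:
\begin{equation}\label{eq:update}
x_{k+1}=x_k-\big(J(x_k)\zz J(x_k)\big)^{-1}J(x_k)\zz F(x_k).
\end{equation}

\subsubsection{Convergence property}
The following theorem does not require $x_k$ to be close to $z$.

\begin{theorem}\label{th:main}
Let $z,x_k\in\R^n$ be fixed, with $x_k\neq0$. Let $a_1,\ldots,a_m\in\C^n$ be Gaussian random measurements with $m\ge20n$. Then, with probability at least $1-c/m^2$, the matrix $J(x_k)$ is injective and the update (\ref{eq:update}) satisfies
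\begin{equation}\label{eq:main}
\dist(x_{k+1},z)\le\frac{7}{\|x_k\|}\,\dist^2(x_k,z).
\end{equation}
\end{theorem}

\begin{remark}
By conditioning, $x_k$ may also be random and independent of the measurements. This is the setting of \cite[Theorem III.1]{GX}, as stated in Remark III.2 of that paper. The order $n$ of the sample size is optimal, since $J(x_k)$ cannot be injective when $m<n$.
\end{remark}

The theorem of Gao and Xu follows at once, with its original constants.

\begin{corollary}[{\cite[Theorem III.1]{GX}}]\label{co:gx}
Let $0<\delta\le1/93$, and let $z,x_k\in\R^n$ satisfy $\|z\|=1$ and $\dist(x_k,z)\le\sqrt\delta$. Take $m\ge Cn\log n$ Gaussian random measurements in $\C^n$, independent of $x_k$. Then
\[
\dist(x_{k+1},z)\le\beta\cdot\dist^2(x_k,z)
\]
with probability at least $1-c/n^2$, where
\[
\beta=\frac{8(7+\frac34\delta)(1+\sqrt\delta)}{(8-\delta)(1-\sqrt\delta)^2}\le\frac1{\sqrt\delta}.
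\]
\end{corollary}
\begin{IEEEproof}
Take $C=30$ and $c\ge1$. The probability bound is vacuous for $n=1$. For $n\ge2$ we have $m\ge20n$, so Theorem \ref{th:main} applies, and
\[
\frac7{\|x_k\|}\le\frac7{1-\sqrt\delta}\le\beta .
\]
Finally, $\beta\sqrt\delta$ increases with $\delta$, and its value at $\delta=1/93$ is less than $9.642\cdot0.1037<1$.
\end{IEEEproof}

Using a new block of measurements at each step, we reach accuracy $\epsilon$ in $O(\log\log\frac1\epsilon)$ steps.

\begin{corollary}\label{co:iterate}
Let $z,x_0\in\R^n$ satisfy $\|z\|=1$ and $\dist(x_0,z)\le1/9$. Perform $T$ steps (\ref{eq:update}), each with its own block of $m\ge20n$ Gaussian random measurements, the blocks being independent of each other and of $x_0$. Then, with probability at least $1-cT/m^2$,
\[
\dist(x_T,z)\le\frac18\Big(\frac89\Big)^{2^T}.
\]
\end{corollary}
\begin{IEEEproof}
Set $r_k=8\dist(x_k,z)$. If $r_k\le8/9$, then $\|x_k\|\ge8/9>7/8$, so (\ref{eq:main}) gives $r_{k+1}\le r_k^2\le 8/9$. Conditionally on the earlier steps, this fails with probability at most $c/m^2$. The claim follows by induction.
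\end{IEEEproof}

A suitable $x_0$ is provided by the initialization in \cite[Section II]{GX}. That is a separate result, which we neither use nor reprove.

\subsection{Complex-valued signals}
For $z,x_k\in\C^n$, formula (\ref{eq:FJ}) defines a real-linear map $J(x_k):\C^n\to\R^m$ that vanishes at $ix_k$. Gao and Xu proposed to take $x_{k+1}=x_k+w$, where $w$ is the minimizer of $\|J(x_k)w+F(x_k)\|$ of least norm, and left its analysis open. Our proof covers this step once we restrict to the orthogonal complement of $ix_k$, as is done in \cite{Huang,HW}.

\begin{prop}\label{pr:complex}
Let $z,x_k\in\C^n$ be fixed, with $x_k\ne0$. For $m\ge40n$ Gaussian random measurements, the step of least norm satisfies (\ref{eq:main}) with probability at least $1-c/m^2$.
\end{prop}
\begin{IEEEproof}
For the inner product $\re(u^*v)$, the orthogonal complement of $ix_k$ is
\[
V=\{v\in\C^n:\ x_k^*v\in\R\}.
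\]
Since $J(x_k)(ix_k)=0$, the step $w$ lies in $V$. Multiply $z$ by a unimodular constant so that $x_k^*z\ge0$. Then $h=x_k-z$ lies in $V$ and $\|h\|=\dist(x_k,z)$. Also $x_{k+1}-z=h+w\in V$. In an orthonormal basis of $V$, the restriction of $J(x_k)$ to $V$ is a real $m\times(2n-1)$ matrix, and Lemma \ref{le:density} applies to $u=x_k/\|x_k\|$ and every unit $v\in V$. The proof of Theorem \ref{th:main} now applies to this matrix, with $d=2n-1$ in Lemma \ref{le:lower}.
\end{IEEEproof}

\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}
We need two lemmas. The first describes a single row of the Jacobian.

\begin{lemma}\label{le:density}
Let $a\in\C^n$ be a Gaussian random measurement, and let $u,v$ be unit vectors such that $s=u^*v$ is real. Then $X=2\re(\overline{a^*u}\;a^*v)$ has a density bounded by $1/2$.
\end{lemma}
\begin{IEEEproof}
We have
\[
X=\tfrac12|a^*(u+v)|^2-\tfrac12|a^*(u-v)|^2 .
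\]
The vectors $u+v$ and $u-v$ are orthogonal, and $\|u\pm v\|^2=2(1\pm s)$. So $X$ has the law of $(1+s)E_1-(1-s)E_2$. For $s=\pm1$ this is $2E_1$ or $-2E_2$, and the claim is clear. For $|s|<1$, the density at $t\ge0$ is
\[
\int_0^\infty\frac{e^{-(t+r)/(1+s)}}{1+s}\cdot\frac{e^{-r/(1-s)}}{1-s}\,{\rm d}r=\frac12e^{-t/(1+s)}\le\frac12 .
\]
The case $t<0$ follows on replacing $v$ by $-v$.
\end{IEEEproof}

The second lemma turns this density bound into a lower bound for the whole matrix.

\begin{lemma}\label{le:lower}
Let $B\in\R^{m\times d}$ have independent rows $b_1\zz,\ldots,b_m\zz$, where $m\ge20d$. Suppose that $b_j\zz v$ has a density bounded by $1/2$ for every $j$ and every unit vector $v$. Then, with probability at least $1-0.9^m$,
\[
\|Bv\|\ge\frac{\sqrt m}{4}\|v\|\qquad\text{for all }v\in\R^d.
\]
\end{lemma}
\begin{IEEEproof}
Since $\|Bv\|_1\le\sqrt m\|Bv\|$, it suffices to show that $\|Bv\|_1\ge m/4$ on the unit sphere.

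A row lies in a given proper subspace with probability zero, so almost surely any $d-1$ rows are linearly independent. For each set $I$ of $d-1$ indices, let $v_I$ be the unit vector, unique up to sign, that is orthogonal to the rows indexed by $I$. We claim that
\begin{equation}\label{eq:vertex}
\min_{\|v\|=1}\|Bv\|_1=\min_{I}\|Bv_I\|_1 .
\end{equation}
Indeed, suppose that a minimizer $v$ is orthogonal to fewer than $d-1$ rows. Then $Bv\neq0$, and there is a unit vector $w$ orthogonal to those rows and to $v$. For small $t>0$, passing from $Bv$ to $B(v\pm tw)$ preserves the zero entries and the signs of the other entries. Hence
\[
\|B(v+tw)\|_1+\|B(v-tw)\|_1=2\|Bv\|_1 .
\]
By minimality, each term on the left is at least $\sqrt{1+t^2}\,\|Bv\|_1$. This contradiction proves (\ref{eq:vertex}).

Now fix $I$ and condition on the rows indexed by $I$. This fixes $\pm v_I$. The other $m-d+1$ rows remain independent, and each satisfies
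\[
\E\, e^{-4|b_j\zz v_I|}\le\frac12\int_{\R}e^{-4|t|}\,{\rm d}t=\frac14 .
\]
By Markov's inequality,
\[
\PP\big(\|Bv_I\|_1\le m/4\big)\le e^m\,\E\, e^{-4\|Bv_I\|_1}\le4^{d-1}(e/4)^m .
\]
The number of sets $I$ is $\binom m{d-1}\le10^{d-1}(1+\frac1{10})^m$, by the binomial theorem. As $d\le m/20$, the probability that the minimum in (\ref{eq:vertex}) is at most $m/4$ does not exceed
\[
\Big(40^{1/20}\cdot\frac{1.1\,e}{4}\Big)^m\le(1.203\cdot0.748)^m\le0.9^m,
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem \ref{th:main}]
Replacing $z$ by $-z$ does not change the data, so we may assume that $h=x_k-z$ has norm $\dist(x_k,z)$. Write $J=J(x_k)$, and define $q\in\R^m$ by $q_j=|a_j^*h|^2/\sqrt m$.

By Lemma \ref{le:density} with $u=x_k/\|x_k\|$, the matrix $B=\sqrt m\,J/\|x_k\|$ satisfies the hypotheses of Lemma \ref{le:lower}. So, with probability at least $1-0.9^m$,
\begin{equation}\label{eq:J}
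\|Jv\|\ge\tfrac14\|x_k\|\,\|v\|\qquad\text{for all }v.
\end{equation}

Next, $\|q\|^2$ has the law of $\|h\|^4\big(2+\frac1m\sum_j\xi_j\big)$, where the variables $\xi_j=E_j^2-2$ are independent and centered and have finite moments. Expanding the fourth power gives
\[
\E\Big(\sum_j\xi_j\Big)^4=m\,\E\xi_1^4+3m(m-1)(\E\xi_1^2)^2\le3m^2\,\E\xi_1^4 .
\]
By Markov's inequality, with probability at least $1-3\E\xi_1^4/m^2$,
\begin{equation}\label{eq:q}
\|q\|\le\sqrt3\,\|h\|^2 .
\end{equation}

Thus (\ref{eq:J}) and (\ref{eq:q}) hold together with probability at least $1-c/m^2$, and we work on this event. In particular, $J$ is injective. Expanding $y_j=|a_j^*x_k-a_j^*h|^2$ in (\ref{eq:FJ}) gives $F(x_k)=Jh-q$, so (\ref{eq:update}) becomes
\[
x_{k+1}-z=(J\zz J)^{-1}J\zz q .
\]
Hence $J(x_{k+1}-z)$ is the orthogonal projection of $q$ onto the range of $J$, and
\[
\tfrac14\|x_k\|\,\|x_{k+1}-z\|\le\|J(x_{k+1}-z)\|\le\|q\|\le\sqrt3\,\|h\|^2 .
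\]
Since $4\sqrt3<7$, this proves (\ref{eq:main}).
\end{IEEEproof}

\end{document}
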